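# How Far Responsibility Must Move in Neural Networks with Unordered Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

When a set of $n$ points in $\mathbb R^d$ is written to $n$ ordered outputs, an arbitrarily small perturbation can move a point from one output to another. Earlier work shows that this must happen, and we ask how far the point must move. In the plane the answer is exactly $q-1$ positions, where $q$ is the largest prime power not exceeding $n$. For $d\ge4$ and all large $n$, the same formula holds once $q$ may also be twice a prime power. We also decide, for every $n$ and $d$, whether sorting is optimal. For $2p$ points in $\mathbb R^3$, with $p$ prime, the answer depends on $p$ modulo $8$.

## 1 Introduction

The *responsibility problem* (Zhang et al., 2020) is the impossibility of assigning the elements of a set continuously to a network's output units. Hayes et al. (2023) divide assignments into sorting and non-sorting maps, and find uncountably many discontinuities in both cases. Dym et al. (2024) extend the impossibility to frames and other groups. These results do not say whether a good assignment could pass each element only between nearby outputs, or whether a non-sorting map can do better than sorting.

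We show that this is a question about ties: how many points must receive the same value from a continuous, permutation-equivariant score? The closest earlier results concern ties among all $n$ points. In the plane these are forced when $n$ is a prime power (Vassiliev, 1988) and only then (Blagojević & Ziegler, 2014). Avvakumov & Kudrya (2021), extending Avvakumov & Karasev (2021), avoid them in every dimension when $n$ is neither a prime power nor twice one. They leave twice a prime power open. All these constructions guarantee only that some two scores differ.

We determine the size of the largest forced tie, and settle the case of twice a prime power in every dimension. Treating one Sylow subgroup at a time goes back to Özaydin (1987), and Knudsen & Weinberger (2024) do so for maps to skeleta of simplices. Our main tools are the higher limits of Jackowski et al. (1992) and the homology operations of Cohen (1976).

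## 2 The Jump of Responsibility

Let $n,d\ge2$. Write $\mathrm{Conf}(d,n)$ for the space of $n$-tuples of distinct points of $\mathbb R^d$, and $\Theta=\mathrm{Conf}(d,n)/S_n$ for the space of $n$-point sets. Following Hayes et al., let $\mathcal F$ consist of all maps $f\colon\Theta\to\mathbb R^{n\times d}$ whose rows $f_1(\theta),\dots,f_n(\theta)$ list $\theta$. No regularity is assumed.

**Definition 1.** Row $i$ *claims* $x\in\theta$ if $f_i(\theta_j)\to x$ for some sequence $\theta_j\to\theta$. The *jump* $J(f)$ is the largest $|i-i'|$ such that rows $i$ and $i'$ claim the same element of the same set. Put $J(n,d)=\min_{f\in\mathcal F}J(f)$.

Thus $f$ is continuous exactly when $J(f)=0$.

**Definition 2.** A *score* is a continuous $S_n$-map $g\colon\mathrm{Conf}(d,n)\to\mathbb R^n$. It has a *$k$-tie* if $k$ coordinates of some $g(X)$ are equal. Let $T(n,d)$ be the largest $k$ such that every score has a $k$-tie.

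These two quantities determine each other, and sorting always has the largest possible jump (proofs in Appendix A).

**Lemma 1.** $J(n,d)=T(n,d)-1$, and both are non-decreasing in $n$ and $d$.

**Lemma 2.** Sorting under any total order on $\mathbb R^d$ has jump $n-1$.

Let $W_n$ denote $\mathbb R^n$ modulo constant vectors, and also the associated vector bundle over $\Theta$. We recall the following from Blagojević & Ziegler (2014, Theorems 1.2 and 3.13, and §4).

**Theorem 1.** $\mathrm{Conf}(d,n)$ equivariantly deformation retracts onto a finite free $S_n$-complex of dimension $(d-1)(n-1)$. If $n$ is a power of a prime $p$, the twisted Euler class of $W_n^{\oplus(d-1)}$ is nonzero modulo $p$. In particular, $T(n,2)=n$ for such $n$.

Let $q(n)$ be the largest prime power at most $n$. Let $q^*(n)$ be the largest integer at most $n$ that is a prime power or twice one. The next three lemmas are proved in Appendix A.1.

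**Lemma 3.** $T(n,2)\le q(n)$.

**Lemma 4.** If $q^*(n)<k\le n$ and $n-k\le n^{0.55}/80$, then $T(n,d)<k$ for every $d$.

**Lemma 5.** Let $n=2p^a$, with $p$ an odd prime and $a\ge1$. Then $T(n,d)=n$ for $d\ge4$, and
$$T(n,3)=\begin{cases}n&\text{if }a=1\text{ and }p\equiv5,7\pmod 8,\\ n-1&\text{otherwise.}\end{cases}$$

Together they give the main result.

**Theorem 2.** For every $n$, we have $J(n,2)=q(n)-1$. For all sufficiently large $n$, independently of $d$,
$$J(n,d)=q^*(n)-1\quad(d\ge4),\qquad J(n,3)\in\{q^*(n)-2,\ q^*(n)-1\}.$$
More precisely, this holds whenever $n-q^*(n)\le1+n^{0.55}/80$, and the lower bounds hold for every $n$.

*Proof.* Theorem 1, Lemma 5 and Lemma 1 give the lower bounds. Lemma 3 gives the planar upper bound. The other upper bound is trivial if $q^*(n)=n$, and otherwise is Lemma 4 with $k=q^*(n)+1$. Its hypothesis holds for large $n$ because $[n-n^{0.525},n]$ then contains a prime (Baker et al., 2001). ∎

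Taking $k=n$ in Lemma 4 requires no condition on the size of $n$. With Lemmas 2 and 5, this gives a complete classification.

**Corollary 1.** Sorting minimises the jump over $\mathcal F$ if and only if one of the following holds:

1. $n$ is a prime power;
2. $d=3$ and $n=2p$ for a prime $p\equiv5,7\pmod8$;
3. $d\ge4$ and $n$ is twice a prime power.

For example, consider points in $\mathbb R^3$. With $10$ or $14$ points, every assignment passes some element directly between the first and last outputs. With $6$, $18$ or $22$ points, some assignment never does.

## 3 Conclusion

Responsibility must travel across almost the whole output. Non-sorting maps can shorten the distance, by an amount set by the arithmetic of $n$. We have left open the formula for finitely many $n$ when $d\ge3$, and the general choice between the two values in dimension three. Our upper bounds are existence proofs and do not supply efficient algorithms.

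## A Proofs

Throughout, $G=S_n$, and $K$ is the compact retract of Theorem 1 unless stated otherwise.

**Proof of Lemma 1.** Given a score with no $(t+1)$-tie, list the points by increasing score, breaking ties arbitrarily. Strict inequalities persist nearby, so an element is claimed only by the rows occupied by its own tie. The jump is therefore at most $t-1$.

Conversely, given $f$, let $\rho_i(X)$ be the row assigned to the $i$th point of $X$. By compactness, there is $\epsilon>0$ such that $|\rho_i(X)-\rho_i(X')|\le J(f)$ whenever $X,X'\in K$ are within distance $\epsilon$. Define a continuous equivariant map on $K$ by
$$g_i(X)=\inf_{X'\in K}\bigl(\rho_i(X')+n\lVert X-X'\rVert/\epsilon\bigr).$$
Suppose $g_i(X)=c$ for $t$ indices. Their rows are distinct and at least $c$, so one has $\rho_i(X)\ge c+t-1$. For this $i$, choose $X'$ making the bracket smaller than $c+1\le n+1$. Then $\lVert X-X'\rVert<\epsilon$ and $\rho_i(X)-\rho_i(X')>t-2$, so $t-1\le J(f)$. Composing with the retraction gives the required score.

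Monotonicity in $d$ follows by restriction. For monotonicity in $n$, adjoin the point $(1+\max_i\lVert x_i\rVert,0,\dots,0)$ and discard its score. ∎

**Proof of Lemma 2.** Choose a prime $N\ge n$. By Theorem 1 and Lemma 1, sorting $N$-point sets has jump $N-1$. So some $X\in\mathrm{Conf}(d,N)$ is a limit both of tuples whose first entry is least and of tuples whose first entry is greatest. Keep only the first $n$ entries. ∎

### A.1 Main Proofs

Let $Y_k\subset\mathbb R^n$ consist of the vectors with no $k$ equal coordinates. Then $T(n,d)<k$ exactly when there is a $G$-map $K\to Y_k$. As the complement of finitely many subspaces of codimension $k-1$, the space $Y_k$ is $(k-3)$-connected.

We begin with two standard tools. A version of the first is Proposition 5.1 of arXiv:2612.34510.

For a connected $G$-complex $Y$, let $SY$ be its unreduced suspension, based at the south pole. Let $Y^{\rm st}$ be the space of paths from the base point to the north pole in $\operatorname{colim}_V\Omega^V\Sigma^VSY$, where $V$ runs over representations of $G$. Non-equivariantly, the natural $G$-map $Y\to Y^{\rm st}$ is $Y\to\Omega^\infty\Sigma^\infty Y$.

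**Lemma 6.** If every Sylow subgroup of $G$ fixes a point of $Y$, then every finite free $G$-complex $K$ has a $G$-map to $Y^{\rm st}$. If also $Y$ is $c$-connected and $\dim K\le2c+1$, it has a $G$-map to $Y$.

*Proof.* We must show that the north pole gives the zero class $\nu$ in the group $\{K_+,SY\}^G$ of stable maps. A fixed point of $P$ gives a fixed path between the poles. Hence $[G/P]\nu=\operatorname{tr}_P^G\operatorname{res}_P^G\nu=0$ for every Sylow subgroup $P$.

Some integer combination of these Burnside ring elements has degree one. It is a non-equivariant equivalence, so it acts invertibly on $\{K_+,SY\}^G$, by induction over the free cells of $K$. Thus $\nu=0$. Finally, $Y\to Y^{\rm st}$ is $(2c+1)$-connected by Freudenthal's theorem. ∎

**Proof of Lemma 3.** Assume $q=q(n)<n$, so that $q\ge5$. The orbits of a Sylow subgroup on $[n]$ have size at most $q$. Giving them distinct values produces a fixed point in $Y_{q+1}$. This space is $(q-2)$-connected, and Bertrand's postulate gives $\dim K=n-1\le2q-3$. Apply Lemma 6. ∎

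For the second tool we use the functorial localisations of Bousfield & Kan (1972).

**Lemma 7.** Let $Y$ be simply connected. Suppose that, for every prime $p\le n$, there is a $G$-map $K\to Y_{(p)}$ whose composite to $Y_{\mathbb Q}$ factors through $EG$ up to $G$-homotopy. Then there is a $G$-map $K\to Y$.

*Proof.* The higher cohomology of $G$ vanishes when $|G|$ is inverted. By obstruction theory, there is a $G$-map $EG\to Y[1/|G|]$, and all $G$-maps $EG\to Y_{\mathbb Q}$ are $G$-homotopic. Thus $K$ maps to the homotopy fibre product, over $Y_{\mathbb Q}$, of $Y[1/|G|]$ and the spaces $Y_{(p)}$. By the fracture theorem, the $G$-map from $Y$ to this product is a non-equivariant weak equivalence. Since $K$ is free, the map lifts. ∎

The next lemma contains the main construction.

**Lemma 8.** Let $p$ be a prime such that $[k,n]$ contains no number $p^a$ or $2p^a$ with $a\ge0$. If $0\le s=n-k\le n^{0.55}/80$, there is a $G$-map $EG\to(Y_k)_{(p)}$.

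*Proof.* **Construction.** Let $p^b$ be the largest power of $p$ with a multiple in $[k,n]$. The hypothesis gives $n/p^b\ge3$. Put
$$\sigma_h=\tfrac14n^{0.55}p^{0.45h},\qquad M_h=n-\sigma_h\quad(0\le h\le b),\qquad M_h=0\quad(h>b).$$
Note that $s\le\sigma_0/20$.

For a $p$-subgroup $P\le G$, let $U_h(P)$ be the union of its orbits on $[n]$ of size at least $p^h$. Let $Z(P)$ be the order complex of the poset of $P$-invariant sets $A$ satisfying
$$|A|>s,\qquad |A\cap U_h(P)|\le M_h\quad\text{for all }h.\tag{1}$$
This is compatible with conjugation, and $P\le P'$ implies $Z(P')\subset Z(P)$. So $Z$ is a contravariant functor on the category $\mathcal O_p$ of orbits $G/P$ with $P$ a $p$-group.

Every vertex satisfies $s<|A|<k$. Sending vertices to indicator vectors and extending linearly therefore gives vectors with fewer than $k$ zeros and fewer than $k$ positive entries. This is a $G$-map $Z(1)\to Y_k$.

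**Connectivity.** Fix $P$, and let $i$ be maximal with $|U_i|\ge k$. Since $p^i$ divides $|U_i|$, we have $i\le b$. Let $N=[n]\setminus U_i$, and let $r$ be the number of orbits in $U_i$.

We have $|N|\le s$ and $M_{h-1}-M_h\ge s$ for $1\le h\le b$. Hence the $i$th upper bound in (1) implies the earlier ones. So $A\mapsto A\cup N$ deformation retracts $Z(P)$ onto the subcomplex $Z'$ of sets containing $N$.

Define $Z''\supset Z'$ by dropping the upper bounds with $h\le i$. The set $C=[n]\setminus U_{i+1}$ has more than $s$ elements, so $A\subset A\cup C\supset C$ contracts $Z''$.

Suppose $N\cup D$ is a vertex of $Z''$ outside $Z'$, where $D\subset U_i$ consists of $t$ orbits. With $a_h=|D\cap U_h|$, we have
$$t=\sum_{h=i}^b(a_h-a_{h+1})p^{-h}.$$
This expression increases with $a_i>M_i$ and decreases with each later $a_h\le M_h$. Put $\tau_h=\sigma_h/p^h$. Then
$$t>\frac n{p^b}-\tau_b+(p^{0.45}-1)\sum_{h=i}^{b-1}\tau_h\ \ge\ \frac n{p^b}-\tau_b+1.1(\tau_i-\tau_b)\ >\ 2+1.1\tau_i.$$
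The second inequality uses $p^{0.45}-1\ge1.1(1-p^{-0.55})$ for $p\ge2$. The third uses $x-0.525x^{0.55}>2$ for $x\ge3$.

Also $r-t<\tau_i$, and $u:=\lfloor s/p^i\rfloor\le\tau_i/20$. Therefore
$$t>2+(r-t)+2u,\qquad\text{and so}\qquad t-u-3\ge\lfloor r/2\rfloor-1.\tag{2}$$

Build $Z''$ from $Z'$ by adding these vertices in order of increasing size. Under complementation in $D$, the link being coned off is the subdivision of a simplicial complex on $t$ vertices. Any $u+1$ orbits in $U_i$ contain more than $s$ points, so this complex contains the full $(t-u-2)$-skeleton. It is thus $(t-u-3)$-connected. Since $Z''$ is contractible, (2) shows that $Z'$ is $(\lfloor r/2\rfloor-1)$-connected.

If $r\le3$ and $Z'\ne Z''$, then (2) forces $t=r=3$ and $u=0$, so $Z'$ is a hexagon. Every $Z(P)$ is therefore simply connected or homotopy equivalent to a circle. In particular, it is connected and simple.

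**Obstructions.** The obstructions to a point of $\operatorname{holim}Z_{(p)}$ lie in $\lim^{j+1}_{\mathcal O_p}\pi_jZ_{(p)}$ for $j\ge1$. Filter each coefficient functor by conjugacy classes of subgroups. By Jackowski et al. (1992, Lemma 5.4), it suffices that the groups
$$\Lambda^{j+1}\bigl(\Gamma;\pi_jZ(P)_{(p)}\bigr),\qquad\Gamma=N_G(P)/P,$$
vanish. We use two facts about a $\mathbb Z_{(p)}\Gamma$-module $M$:

- $\Lambda^*(\Gamma;M)=0$ if an element of order $p$ acts trivially on $M$ (Jackowski et al., 1992, Proposition 6.1).
- $\Lambda^l(\Gamma;M)=0$ if $l$ exceeds the $p$-rank of $\Gamma$. Indeed, Grodal (2002) identifies it with $H^{l-1}\operatorname{Hom}_\Gamma(\widetilde C_*,M)$, where $\widetilde C_*$ is the reduced chain complex of the poset of nontrivial elementary abelian $p$-subgroups.

The action of $\Gamma$ on $Z'$ factors through its action on the $r$ orbits. If the kernel of $\Gamma\to S_r$ has order divisible by $p$, the first fact applies. Otherwise $\Gamma$ has $p$-rank at most $\lfloor r/p\rfloor$. As $\pi_jZ'\ne0$ requires $j+1>\lfloor r/2\rfloor$, the second fact applies.

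The homotopy limit is therefore nonempty. Restricting to the object $G/1$ gives $EG\to Z(1)_{(p)}\to(Y_k)_{(p)}$. ∎

**Proof of Lemma 4.** Here $k\ge12$, so $Y_k$ is simply connected. Apply Lemma 8 at every prime, and then Lemma 7. ∎

To prove Lemma 5, we compute a quadratic form. From now on $n=2p^a$ with $p$ odd, $m=(p-1)/2$, and $B_l=\mathrm{Conf}(3,l)/S_l$. A superscript $\pm$ denotes coefficients twisted by the sign representation. Put
$$\mathcal A=\bigoplus_lH_{*-l}(B_l;\mathbb F_p^\pm),\qquad \mathcal B=\bigoplus_lH_{*-2l}(B_l;\mathbb F_p),$$
and call $l$ the weight. These are the homologies of the free $E_3$-algebras on a class $y_0$ of degree $1$ and a class $z_0$ of degree $2$. Equivalently, they are $H_*(\Omega^3S^4)$ and $H_*(\Omega^3S^5)$. Their products place configurations side by side.

Write $Q$ for the lowest Dyer–Lashof operation on odd classes, $\xi$ for the top operation on even classes, $\beta$ for the Bockstein, and $[\,,]$ for the Browder bracket. We use the following from Cohen (1976, Theorems 1.1–1.3 and 3.1).

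- $\mathcal B$ is free graded-commutative on generators of $p$-power weight. These include $z_j=\xi^jz_0$, of weight $p^j$ and degree $4p^j-2$, and $\beta z_j$ for $j\ge1$. Every generator of weight $l$ other than the $z_j$ has degree at most $4l-3$.
- In $\mathcal A$, the classes $\lambda=[y_0,y_0]$ and $y_j=Q^jy_0$ are primitive. The class $y_j$ has weight $p^j$ and degree $2p^j-1$. All brackets among these classes vanish except $[y_0,y_0]$. The weight $p$ part has basis $y_1,\ y_0\lambda^m,\ \beta y_1$.
- The bracket is a derivation in each variable, $Q(y_j\lambda^N)=y_{j+1}\lambda^{pN}$, and $\xi$ is linear on classes whose mutual brackets vanish.

The class $\lambda$ is represented by the sphere $\mathrm{Conf}(3,2)\simeq S^2$.

Let $\chi_l\in H^{l-1}(B_l;\mathbb F_p^\pm)$ be the Euler class of $W_l$. It vanishes on decomposable classes, because $W_l$ has a trivial summand over $B_{l'}\times B_{l-l'}$. Let $\wp\in H^{2n-4}(B_n)$ be the top Pontryagin class of $W_n$, and put
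$$v_{ij}=y_iy_j\lambda^{(n-p^i-p^j)/2}\qquad(0\le i<j\le a).$$

**Lemma 9.** The group $H^{2n-4}(B_n;\mathbb Z_{(p)})$ is $\mathbb Z/p$. It is detected by pairing with $z_a^2$, and $\langle\wp,z_a^2\rangle\ne0$. There are nonzero $c_{ij}\in\mathbb F_p$ such that every $e\in H^{n-2}(B_n;\mathbb F_p^\pm)$ satisfies
$$\langle e^2,z_a^2\rangle=\sum_{i<j}c_{ij}\langle e,v_{ij}\rangle^2.\tag{3}$$
When $a=1$, the ratio $c_{01}/\langle\wp,z_1^2\rangle$ is $2(-1)^m$ times a square.

*Proof.* A monomial of weight $n$ in $\mathcal B$ has at least two factors. Its degree is thus at most $4n-4$, with equality only for $z_a^2$. Since $\beta(z_a^2)\ne0$, the cohomology group is as stated.

On $B_{p^a}\times B_{p^a}$, the class $\wp$ restricts to $\chi_{p^a}^2\times\chi_{p^a}^2$. Theorem 1 gives $\chi_{p^a}^2\ne0$, and $z_a$ spans the homology in that degree. Hence $\langle\wp,z_a^2\rangle\ne0$.

**Products on $B_p$.** Let $\omega_{ij}=-\omega_{ji}\in H^2(\mathrm{Conf}(3,p))$ be pulled back from $S^2$ by the direction of $x_j-x_i$. A product of these classes vanishes if its graph has a cycle or a repeated edge. Write $\operatorname{tr}$ for the transfer to $B_p$, twisted or untwisted as appropriate, and set
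$$\mu=\omega_{12}\omega_{34}\cdots\omega_{p-2,p-1},\qquad w=\operatorname{tr}\mu\in H^{p-1}(B_p;\mathbb F_p^\pm),$$
$$\eta=\operatorname{tr}(\omega_{12}\omega_{23}\cdots\omega_{p-1,p})\in H^{2p-2}(B_p;\mathbb F_p).$$
Abbreviating $\chi=\chi_p$, we claim that
$$\chi w=0,\qquad \chi^2=(-1)^m\eta,\qquad w^2=(2^mm!)^2\eta.\tag{4}$$

The first identity holds because $W_p$ is trivial on the ordered cover.

For the second, the horizontal coordinates give a section of $W_p\otimes\mathbb C$ that vanishes transversely on vertical configurations. One lift of this zero set is the preimage of the north pole under all $p-1$ consecutive direction maps. Thus $\eta=c_{p-1}(W_p\otimes\mathbb C)=(-1)^m\chi^2$.

For the third, write $w^2=\sum_\pi\operatorname{sgn}(\pi)\operatorname{tr}(\mu\cdot\pi\mu)$. A term survives only if the two matchings form a Hamiltonian path. The surviving permutations are uniquely of the form $gcg'$, where $c=(1\,2\cdots p)$ and $g,g'$ stabilise the matching of $\mu$. This stabiliser has order $2^mm!$ and acts on $\mu$ by the sign character. As $c$ is even, every surviving term equals $\eta$.

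**Higher weights.** Let $\delta\colon\mathcal B\to\mathcal A\otimes\mathcal A$ be induced by the $E_3$-map sending $z_0$ to $y_0\otimes y_0$. In weight $l$ it comes from the diagonal of $B_l$, so it is dual, up to sign, to the cup product of twisted classes.

The coproduct of $\mathcal A$ is dual to the transfer product $u*v=\operatorname{tr}_{S_l\times S_{l'}}^{S_{l+l'}}(u\times v)$. The class $w$ is such a product, so it vanishes on the primitive $y_1$. Also $\chi$ vanishes on $y_0\lambda^m$. Hence (4) gives, for $u=y_0$,
$$\xi(u\otimes u)=\alpha\,Qu\otimes Qu+\kappa\,u[u,u]^m\otimes u[u,u]^m,\qquad\alpha,\kappa\ne0.$$
The same calculation describes the free algebra on a generator of any odd degree. By naturality, a formula of this form holds for every odd class $u$.

Apply it to $u=y_j\lambda^N$. Here $[u,u]$ is $\pm\lambda^{2N+1}$ if $j=0$ and zero otherwise, and classes with distinct $j$ have zero bracket. Induction on $a$ gives
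$$\delta(z_a)=\sum_{j=0}^ac_j\,u_j\otimes u_j,\qquad u_j=y_j\lambda^{(p^a-p^j)/2},\qquad c_j\ne0.\tag{5}$$
Squaring, and using $u_j^2=0$, proves (3).

Finally let $a=1$. The classes $\chi,w$ span the top twisted cohomology of $B_p$, and exchanging two blocks of size $p$ is an odd permutation. So $e$ restricts on $B_p\times B_p$ to $c(\chi\times w-w\times\chi)$, where $c$ is a fixed nonzero multiple of $\langle e,v_{01}\rangle$. By (4), its square is
$$2(-1)^m(2^mm!\,c)^2\,\chi^2\times\chi^2.$$
Comparing with the restriction of $\wp$ proves the last assertion. ∎

**Proof of Lemma 5.** Put $Y=S(W_n)\simeq Y_n$, a sphere of even dimension $n-2$. A score without an $n$-tie gives a nowhere-zero section of $W_n$. The Euler class $e$ of its orthogonal complement satisfies
$$e^2=\wp.\tag{6}$$
By Lemma 9, some $\langle e,v_{ij}\rangle$ must then be nonzero.

**Forced ties.** Every $v_{ij}$ is divisible by $\lambda$. The sphere representing $\lambda$ bounds in $\mathrm{Conf}(4,2)$. So if the score is defined in dimension four, all these pairings vanish. This proves $T(n,d)=n$ for $d\ge4$.

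Suppose that $d=3$ and the score has no $(n-1)$-tie. On the cover of $B_n$ that marks one point, the indicator vector of that point is never parallel to the score in $W_n$. Its projection is a nowhere-zero section of the orthogonal complement, so $e$ vanishes on this cover. Every multiple of $\lambda$ comes from the cover, so again all the pairings vanish. Thus $T(n,3)\ge n-1$.

If $a=1$, Lemma 9 shows that (6) requires $2(-1)^m$ to be a square modulo $p$. This holds exactly when $p\equiv1,3\pmod8$. Hence $T(2p,3)=2p$ for $p\equiv5,7\pmod 8$.

**Avoiding a total tie.** In the remaining cases there are $t_{ij}\in\mathbb F_p$ with
$$\sum_{i<j} c_{ij}t_{ij}^2=\langle\wp,z_a^2\rangle.$$
For $a=1$ this is the residue condition. For $a\ge2$ it holds because a nondegenerate quadratic form of rank at least two represents every element of $\mathbb F_p$. We realise these values by a map $K\to Y^{\rm st}$, and then lift it.

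Call a twisted class on $B_l$ *spherical* if it is pulled back from the Thom class by a stable $S_l$-map $\Sigma^j\mathrm{Conf}(3,l)_+\to S^{\mathbb R^l}$. Transfer products preserve this property, and $\chi_l$ is spherical through the diagonal $S^1\to S^{\mathbb R^l}$.

For $l=2N$, the directions of $N$ disjoint pairs give an $S_N$-map to $(S^2)^{\wedge N}=S^{\mathbb R^{2N}}$, where $S_N$ permutes the pairs. Its transfer gives a spherical class $\gamma_N$. We have $\langle\gamma_N,\lambda^N\rangle=\pm2^N$, since only the $2^N$ cosets preserving the matching contribute, all with the same sign.

By (5) and $\chi_{p^i}^2\ne0$, we have $\langle\chi_{p^i},y_i\rangle\ne0$. The $y_i$ and $\lambda$ are primitive, and the Euler classes vanish on decomposables. So, with $2N=n-p^i-p^j$, the spherical class $\chi_{p^i}*\chi_{p^j}*\gamma_N$ pairs nontrivially with $v_{ij}$ and trivially with every other $v_{i'j'}$. There is therefore a spherical class $e$ with $\langle e,v_{ij}\rangle=t_{ij}$ for all $i<j$.

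The Sylow subgroups of $G$ are intransitive, so Lemma 6 gives a $G$-map $K\to Y^{\rm st}$. By connectivity, the equivariant Euler class of the tangent bundle of $Y$ extends uniquely to a Borel class $\tilde e\in H_G^{n-2}(Y^{\rm st};\mathbb Z_{(p)}^\pm)$. It is twice a generator on the fibre. Concatenating paths with an element of $\{\Sigma K_+,S^{W_n}\}^G$ thus changes the pullback of $\tilde e$ by twice the corresponding spherical class.

Modulo $p$, the possible pullbacks consequently form a coset of the spherical classes. The antipodal map negates $\tilde e$, so this coset is closed under negation and contains zero. We may therefore choose $K\to Y^{\rm st}$ to realise $e$. By Lemma 9, the class $\tilde e^2-\wp$ then pulls back to zero with $\mathbb Z_{(p)}$ coefficients.

Put $r=n-2\ge4$. In degrees below $3r$, the $p$-local homology of $(\Omega^\infty\Sigma^\infty S^r,S^r)$ is a single $\mathbb Z_{(p)}$ in degree $2r$, generated by the square of the bottom class. The first two stable stems vanish at odd primes. By the Hurewicz and Blakers–Massey theorems, this is also the only relative homotopy group through degree $2r+2=\dim K$. Lifting to $Y_{(p)}$ therefore meets a single obstruction, pulled back from a generator of
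$$H_G^{2r}(Y^{\rm st},Y;\mathbb Z_{(p)})\cong\mathbb Z_{(p)}.$$
The class $\tilde e^2-\wp$ vanishes on $Y$, so it is a multiple of the image of this generator. On the fibre it is four times the square of the fundamental class, which is nonzero modulo $p$. The multiple is thus a unit, and the obstruction vanishes. We obtain a $G$-map $K\to Y_{(p)}$.

At every other prime, Lemma 8 applies with $k=n$. Rationally, $B_n$ has untwisted homology only in degree $0$ and twisted homology only in degree $n$, spanned by $z_0^n$ and $\lambda^{n/2}$ respectively. Thus $H^{n-2}(B_n;\mathbb Q^\pm)$ and $H^{2n-5}(B_n;\mathbb Q)$ vanish, so all $G$-maps $K\to Y_{\mathbb Q}$ are $G$-homotopic. Lemma 7 now gives a $G$-map $K\to Y$, and hence $T(n,3)=n-1$. ∎

**Remark.** The proof also answers Question 1.6 of Avvakumov & Kudrya (2021). For $n=2p^a$ with $p$ odd, the least connectivity of a free $S_n$-space that rules out a $G$-map to $S(W_n)$ is $2n-5$. Our argument in dimension four uses only the $(2n-4)$-skeleton of $K$, which maps to every $(2n-5)$-connected $G$-space. Conversely, Lemma 6 gives a map from the $(2n-4)$-fold join of $G$, which is $(2n-6)$-connected.
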